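\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\wag}{w^{\mathrm{ag}}}
\newcommand{\wmd}{w^{\mathrm{md}}}
\newcommand{\cost}{\mathsf{N}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Past the Accelerated Rate: Minibatch Learning with a $T^{-3}$ Optimization Term in Euclidean and Non-Euclidean Geometry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

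\begin{document}
\maketitle

\begin{abstract}
\citet{ws} showed that $T$ minibatch gradients of size $b$ minimize an expected smooth, convex, non-negative loss to error $O(HB^2/T^2+HB^2/(bT)+\sqrt{HB^2L^*/(bT)})$. We replace the first term by $\tau B^2/T^3$, where $\tau$ measures the total curvature of the objective, and we keep the other two. In Euclidean space one can always take $\tau=HT$, and for linear prediction one can take $\tau=H$. There our method does not know the curvature matrix, loses no logarithmic factor, and matches a lower bound. The theorem extends to every norm with a strongly convex square, given a curvature matrix or, for linear prediction, $T$ unlabeled examples. In particular, it gives an $\widetilde O(T^{-3})$ optimization term for $\ell_1$-bounded and nuclear-norm-bounded linear predictors. Near interpolation the method differentiates each minibatch once. Otherwise it differentiates some minibatches at two points.
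\end{abstract}

\section{Introduction}

A minibatch gradient can be computed in parallel, so the time needed to train a model is governed by the number of sequential steps. We ask how few steps suffice when no samples may be wasted. For $H$-smooth, convex, non-negative losses whose expectation $L$ has minimum $L^*$ at a point of norm at most $B$, the main theorem of \citet{ws} is
\begin{equation}\label{eq:ws}
\E L(\hat w)-L^*\le c\cdot\Big(\frac{HB^2}{T^2}+\frac{HB^2}{bT}+\sqrt{\frac{HB^2L^*}{bT}}\Big).
\end{equation}
The last two terms are the statistical error of $n=bT$ samples. The first is the error of accelerated gradient descent, and it is attained by objectives with curvature of order $H$ in about $T$ different directions.

The standard learning problems covered by \eqref{eq:ws} do not have that much curvature. For least squares, logistic regression or any other smooth loss of a linear predictor, $H$ bounds the \emph{trace} of one matrix that dominates all Hessians of $L$. We show that such structure improves the first term by a full power of $T$ without changing the order of the statistical terms. The improvement does not depend on eigenvalue decay as such. It also occurs in non-Euclidean problems whose curvature matrix is a multiple of the identity.

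\subsubsection*{Our contributions}
In Section \ref{sec:alg} we state a guarantee that contains \eqref{eq:ws} as its worst case and holds in general norms. We also describe the method behind it, which couples momentum with a soft cutting-plane scheme that tolerates minibatch noise.

That scheme needs the minimum loss to be comparable to the target error. In Section \ref{sec:reduction} we remove this requirement by reducing the general problem to nearly interpolating ones.

In Sections \ref{sec:lower} and \ref{sec:speedup} we prove a matching Euclidean lower bound and work out the parallel speedup. For linear prediction under interpolation, $n^{1/3}$ steps suffice to reach the statistical error, where \eqref{eq:ws} requires $n^{1/2}$.

\section{Setting and Background}

The goal is to minimize $L(w)=\E_{z\sim\mathcal D}\,\ell(w;z)$ over $\R^d$. For a minibatch $S$ of $b$ i.i.d.\ samples, let $\ell_S$ be its average loss. One \emph{step} returns $\nabla\ell_S(w)$ at one point $w$. A minibatch may be used in two steps, and both are counted. Thus $T$ steps use at most $bT$ samples and $bT$ single-sample gradients. No function values are observed.

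Let $\nrm\cdot$ be a norm with dual $\nrm\cdot_*$, and let $\kappa\ge1$ be such that $\frac\kappa2\nrm\cdot^2$ is $1$-strongly convex with respect to $\nrm\cdot$. The Euclidean norm has $\kappa=1$. For $1<p\le2$, the $\ell_p$ and Schatten-$p$ norms have $\kappa=O(1/(p-1))$ \citep[see][]{kst}. Taking $p=1+1/\log d$ for $d\ge3$ covers the $\ell_1$ and nuclear norms with $\kappa=O(\log d)$, since it changes them by a factor of at most $e$.

We write $D_f(w',w)=f(w')-f(w)-\inner{\nabla f(w)}{w'-w}$ and $\nrm a_M^2=a^\top Ma$. The letter $c$ and the notation $O(\cdot)$ refer to universal constants.

\begin{assumption}\label{as:loss}
Each $\ell(\cdot;z)$ is convex and $H$-smooth: $0\le D_{\ell(\cdot;z)}(w',w)\le\frac H2\nrm{w'-w}^2$.
\end{assumption}
\begin{assumption}\label{as:min}
$L$ attains its minimum $L^*$ at a point $w^*$ with $\nrm{w^*}\le B$ and $\E\nrm{\nabla\ell(w^*;z)}_*^2\le\sigma_*^2$.
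\end{assumption}

A non-negative $H$-smooth function satisfies $\nrm{\nabla f}_*^2\le2Hf$. For non-negative losses we may therefore take $\sigma_*^2=2HL^*$. A convex $H$-smooth function satisfies $\nrm{\nabla f(w')-\nabla f(w)}_*^2\le2HD_f(w',w)$, which gives
\begin{equation}\label{eq:moment}
\E\nrm{\nabla\ell(w;z)}_*^2\le2\sigma_*^2+4H(L(w)-L^*).
\end{equation}
The conjugate of a closed $1$-strongly convex function is $1$-smooth in the dual norm \citep{kst}. Hence $\frac12\nrm\cdot_*^2$ is $\kappa$-smooth, and $\E\nrm{\sum_iX_i}_*^2\le\kappa\sum_i\E\nrm{X_i}_*^2$ for independent centered vectors. For i.i.d.\ vectors it follows that
\begin{equation}\label{eq:average}
\E\Big\|\frac1n\sum_{i=1}^nX_i-\E X_1\Big\|_*^2\le\frac{4\kappa}n\E\nrm{X_1}_*^2.
\end{equation}

Our bounds depend on one further quantity. For $\Sigma\succeq0$, let $W(\Sigma)=\E\nrm\zeta_*^2$ with $\zeta\sim\mathcal N(0,\Sigma)$.

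\begin{definition}\label{def:budget}
Fix $T$. A convex differentiable $F$ has \emph{curvature budget} $\tau>0$ if $D_F(w+v,w)\le\frac12Q(v)$ for all $w,v$, where $Q(v)=\nrm v_\Sigma^2+\lambda\nrm v^2$ with $\Sigma\succeq0$ and $\lambda\ge0$, and one of the following holds.
\begin{itemize}
\item[(a)] The norm is Euclidean, $\lambda=0$, and the $T$ largest eigenvalues of $\Sigma$ sum to at most $\tau$. The algorithm does not know $\Sigma$.
\item[(b)] The norm is arbitrary and $\lambda T+W(\Sigma)\log(eT)\le\tau$. The algorithm is given $\Sigma$.
\end{itemize}
We put $\tau_0=\tau$ in case (a) and $\tau_0=\tau/\log(eT)$ in case (b).
\end{definition}

In both cases $Q(v)\le\tau_0\nrm v^2$. For (b) this follows from $\nrm v_\Sigma^2=\E\inner\zeta v^2\le W(\Sigma)\nrm v^2$. The definition excludes no problem, because Assumption \ref{as:loss} always gives $L$ the budget $HT$. The numbers $H,B,\sigma_*,\tau$ are inputs to our algorithm.

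\subsection*{Related Work}

The bound \eqref{eq:ws} sharpens results of \citet{lan} and \citet{cotter}. \citet{ijll} extended it to general norms and state-dependent noise, and replaced $H$ in the first term by the smoothness constant of $L$. \citet{rjs} obtained the Euclidean version of this rate knowing only a diameter, and \citet{jilan} develop further parameter-free accelerated methods. All of these guarantees have a $T^{-2}$ term. Taking $\tau$ to be $T$ times the smoothness constant of $L$ in our theorem recovers the Euclidean rate of \citeauthor{ijll} for our problem class.

Faster rates are known for exact gradients. \citet{liu} obtain a cube-root dependence on the condition number for quadratics of bounded trace. Their extension to other objectives requires a Lipschitz Hessian. \citet{mbgm} and \citet{loginov} obtain $\widetilde O(T^{-3})$ for Euclidean-smooth functions on the $\ell_1$ ball by combining acceleration with slowly moving centers, such as Steiner points; see also \citet{mg} and \citet{bubeck}. Our rule for case (b) is a regularized relative of the Steiner point and owes this idea to them. We know of no earlier result that combines a $T^{-3}$ term with the statistical terms of \eqref{eq:ws}. Combining cutting planes with noise is delicate, as \citet{marsden} discuss for nonsmooth problems.

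We use several other established ideas. The outer loop is a linear coupling \citep{ao}. Our rule for case (a) joins Gaussian exponential weights with a constrained mean \citep{vdh} to the matrix update of Online Newton Step \citep{hak}. Our rule for case (b) follows a perturbed leader \citep{kv} and is analyzed by likelihood ratios, as in \citet{abernethy}. Using non-negativity to strengthen a linear model of the loss is the idea behind the truncated models of \citet{ad}. The reduction starts from the control variate of \citet{jz}, in the streaming form of \citet{frostig}.

\section{A Faster Accelerated Minibatch Method}\label{sec:alg}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:loss} and \ref{as:min} hold, and let $L$ have curvature budget $\tau$. For all $b,T\ge1$ there is an algorithm that takes at most $T$ steps, keeps its queries and output in the ball of radius $3B$, and guarantees
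\[
\E L(\hat w)-L^*\le c\cdot\Big(\frac{\kappa^3\tau B^2}{T^3}+\frac{\kappa^2HB^2}{bT}+\frac{\sqrt\kappa\,\sigma_*B}{\sqrt{bT}}\Big).
\]
If $\ell\ge0$, then a variant that is given $L^*$ and draws a fresh minibatch at every step satisfies the same bound with the last term replaced by $L^*$.
\end{theorem}

In the Euclidean case, the theorem replaces $H$ in the first term of \eqref{eq:ws} by the \emph{average} of the $T$ largest eigenvalues of $\Sigma$. When $L^*$ is at most of the order of the first two terms, and in particular under interpolation, it does so with exactly the oracle of \citet{ws}.

By \emph{linear prediction} we mean $\ell(w;(x,y))=\varphi(\inner wx,y)$, where $\nrm x_*^2\le H$ and $\varphi(\cdot,y)$ is non-negative, convex and $1$-smooth.

\begin{corollary}\label{cor:linear}
For linear prediction with $\nrm{w^*}\le B$ in the Euclidean norm, $T$ steps suffice for
\[
\E L(\hat w)-L^*\le c\cdot\Big(\frac{HB^2}{T^3}+\frac{HB^2}{bT}+\sqrt{\frac{HB^2L^*}{bT}}\Big).
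\]
In any norm, $T$ steps and $T$ unlabeled examples suffice for
\[
\E L(\hat w)-L^*\le c\cdot\Big(\frac{\kappa^4HB^2\log^3(eT)}{T^3}+\frac{\kappa^2HB^2}{bT}+\sqrt{\frac{\kappa HB^2L^*}{bT}}\Big).
\]
\end{corollary}

The next corollary needs no linear structure and no side information.

\begin{corollary}\label{cor:sparse}
Let the losses be non-negative, convex and $H$-smooth in the Euclidean norm, let $\nrm{w^*}_1\le B$, and let $d\ge3$. Then $T$ steps suffice for
\[
\E L(\hat w)-L^*\le c\cdot\Big(\frac{HB^2\log^4d\,\log(eT)}{T^3}+\frac{HB^2\log^2d}{bT}+\sqrt{\frac{HB^2L^*\log d}{bT}}\Big).
\]
\end{corollary}

These results are proved in Appendix \ref{app:main}. Their main ingredient is Algorithm \ref{alg:core}, which has the following guarantee.

\begin{theorem}\label{thm:core}
Let $F=\E f(\cdot;S)$ have curvature budget $\tau$, where each $f(\cdot;S)$ is non-negative, convex and differentiable, and $\E\nrm{\nabla f(w;S)-\nabla F(w)}_*^2\le\rho F(w)$ for all $w$. Let $\nrm{\wag_0}\le3B$, $\nrm u\le B$, and $F(\wag_0),F(u)\le\nu$. Suppose that $0<\beta\le\frac12$ and that the integer $N$ satisfies
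\[
\frac\kappa{\beta^3}\le N\le T,\qquad \kappa B^2\Big(\frac\tau{N^3}+\frac\rho N\Big)\le\beta^7\nu.
\]
Then Algorithm \ref{alg:core} uses $2N$ stochastic gradients and returns $\hat w$ with $\nrm{\hat w}\le3B$ and
\[
\E\min\{\inner{\nabla F(\hat w)}{\hat w-u},\,\nu\}\le c\beta\nu.
\]
\end{theorem}

We describe the algorithm in normalized units. Let $c_0\le1/50$ be the universal constant of Lemma \ref{lem:weights}, and let $r=\sqrt{\beta^3N/\kappa}\ge1$. Replace $f(w;S)$ by $(c_0^2\beta^2/\nu)f(Bw/r;S)$. This multiplies $\Sigma,\lambda,\tau,\rho$ by $c_0^2\kappa B^2/(\beta\nu N)$, so afterwards
\begin{equation}\label{eq:units}
B=r,\qquad\nu=c_0^2\beta^2,\qquad\tau\le c_0^2\beta^6N^2,\qquad\rho\le c_0^2\beta^6.
\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated soft cuts, in the units \eqref{eq:units}}\label{alg:core}
\begin{algorithmic}
\STATE Set $A=\beta N$ and $\phi(s)=s+\beta|s|$
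\FOR{$t=1,\dots,N$}
\STATE Obtain a center $w_t$ and a norm $|\cdot|_t$ from rule (a) or (b)
\STATE $\wmd_t=(A\wag_{t-1}+w_t)/(A+1)$
\STATE Draw independent stochastic gradients $G_t'$ and $G_t$ of $F$ at $\wmd_t$
\STATE $\theta_t'=1/\max\{1,|G_t'|_t\}$, \quad $a_t=\theta_t'G_t'$, \quad $\theta_t=\max\{\theta_t',1/A\}$
\STATE Obtain a direction $v_t$ from $a_t$ by the same rule
\STATE $\wag_t=(1-\theta_t)\wag_{t-1}+\theta_t(\wmd_t-v_t/A)$
\STATE Store the function $h_t(w)=\phi(\theta_t\inner{G_t}{w-\wmd_t})$
\ENDFOR
\STATE \textbf{Return} $\wmd_t$, where $t\in\{1,\dots,N\}$ is drawn with probability proportional to $(1+\frac1{2N})^{-t}$
\end{algorithmic}
\end{algorithm}

\paragraph{Rule (a).} Define
\[
\Lambda_t(\eta)=\log\E_{w\sim\mathcal N(0,I)}\exp\Big(\inner\eta w-\sum_{s\le t}h_s(w)\Big),\qquad V_t=I+\frac1\beta\sum_{s\le t}a_sa_s^\top.
\]
Let $\eta_t$ minimize the coercive convex function $\Lambda_{t-1}(\eta)+r\nrm\eta$. Let $w_t$ and $C_t$ be the mean and covariance of the density $\pi_t(w)\propto\exp(\inner{\eta_t}w-\frac12\nrm w^2-\sum_{s<t}h_s(w))$. Set
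\[
|a|_t^2=\nu^{-1}a^\top(C_t+V_{t-1}^{-1})a,\qquad v_t=\beta^{-1}V_{t-1}^{-1}a_t.
\]

\paragraph{Rule (b).} Let $\zeta\sim\mathcal N(0,\sigma^2\Sigma)$ with $\sigma^2=\log(eN)/(\beta^2N)$, and define
\[
\Psi_t(\eta)=\max_{\nrm w\le r}\Big\{\inner\eta w-\frac\kappa2\nrm w^2-\sum_{s\le t}h_s(w)\Big\},\qquad\mathcal K=\{v:\nrm v\le1,\ \nrm v_\Sigma^2\le\beta^4N\}.
\]
Set $w_t=\E_\zeta\nabla\Psi_{t-1}(\zeta)$ and $|a|_t=\nu^{-1}\max_{v\in\mathcal K}\inner av$. Let $v_t$ attain this maximum for $a=a_t$.

\medskip
The method differs from accelerated SGD mainly through the absolute value in $h_t$. A large gradient can move the center far, which is normally what limits the stepsize. Under either rule, this happens only if the distribution that defines the center is spread out along the gradient, and then the absolute value makes compensating progress. The comparator pays little for it, because $\inner{\nabla f(w;S)}{u-w}\le f(u;S)$ for every sample. The separate gradient $G_t'$ fixes the weight before $G_t$ is drawn, so clipping does not bias the linear part of $h_t$. Appendix \ref{app:core} contains the proof.

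\section{The Reduction to Near-Interpolation}\label{sec:reduction}

Theorem \ref{thm:core} is useful when $F(u)$ is small. To arrange this, we measure progress by
\[
\Gamma(w)=\inner{\nabla L(w)}{w-w^*}=\big(L(w)-L^*\big)+D_L(w^*,w).
\]
Suppose that $\Gamma(\tilde w)\le\Delta$ and that $q$ is an accurate estimate of $\nabla L(\tilde w)$. For a small $\delta>0$, consider
\begin{equation}\label{eq:surrogate}
f(w;S)=D_{\ell_S}(w,\tilde w)+\frac\delta{2\Delta}\Big(\inner q{w-\tilde w}+\frac\Delta\delta\Big)^2.
\end{equation}
This is the usual variance-reduced loss with its linear term completed to a square. It is convex and non-negative, and its mean at $w^*$ is $O(\Delta/\delta)$ however large $L^*$ is. The square adds curvature in only one direction. A gradient of $f$ costs two steps, one at $w$ and one at $\tilde w$. Let
\[
\cost(\Delta)=\kappa\Big(\frac{\tau B^2}\Delta\Big)^{1/3}+\frac{\kappa^2HB^2}{b\Delta}+\frac{\kappa\sigma_*^2B^2}{b\Delta^2}.
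\]

\begin{lemma}\label{lem:halve}
In the setting of Theorem \ref{thm:main}, let $0<\Delta\le2\tau_0B^2$, $0<\delta\le\frac14$, and $N=\lceil7\delta^{-13}\cost(\Delta)\rceil\le T$. There is a procedure that takes at most $5N$ steps and maps any $\tilde w$ with $\nrm{\tilde w}\le3B$ to a point $\hat w$ with $\nrm{\hat w}\le3B$. If $\Gamma(\tilde w)\le\Delta$, then $\Prob(\Gamma(\hat w)>\Delta/2)\le c\delta$. If $\ell\ge0$ and $L^*\le\Delta$, no minibatch needs to be reused.
\end{lemma}

Appendix \ref{app:main} applies this lemma at geometrically decreasing values of $\Delta$. The early stages are cheap and can afford small values of $\delta$, so no logarithmic factor arises.

\section{Optimality in Euclidean Space}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let the norm be Euclidean, and fix $H,B,b,T$, a radius $R$, and $0\le\bar L\le HB^2$. Consider any randomized algorithm, defined in every dimension, that takes $T$ steps and whose queries and output have norm at most $R$. It may reuse minibatches freely. There is a linear prediction problem with $\nrm{w^*}\le B$ and $L^*\le\bar L$ on which
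\[
\E L(\hat w)-L^*\ge c\cdot\Big(\frac{HB^2}{T^3}+\frac{HB^2}{bT}+\sqrt{\frac{HB^2\bar L}{bT}}\Big).
\]
For each $\tau\in[H,HT]$, the same bound with first term $\tau B^2/T^3$ holds over non-negative losses that satisfy Assumption \ref{as:loss} and give $L$ the budget $\tau$ in the sense of case (a).
\end{theorem}

The proof is in Appendix \ref{app:lower}. The radius $R$ is arbitrary and affects only the dimension of the hard instance. Thus case (a) of Theorem \ref{thm:main} is tight up to a constant for every budget between that of linear prediction and the worst case \eqref{eq:ws}.

\section{The Parallel Speedup}\label{sec:speedup}

For Euclidean linear prediction, Corollary \ref{cor:linear} reaches error $\epsilon\le HB^2$ in
\[
T(\epsilon)=O\bigg(\Big(\frac{HB^2}\epsilon\Big)^{1/3}+\frac1b\Big(\frac{HB^2}\epsilon+\frac{HB^2L^*}{\epsilon^2}\Big)\bigg)
\]
steps. The speedup is linear in $b$ until the first term dominates. This happens at a minibatch size that is $(HB^2/\epsilon)^{1/6}$ times larger than under \eqref{eq:ws}. The table gives the orders of $T$ and $b$ at which each bound reaches the statistical error of $n=bT$ samples.

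\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$L^*=0$}&\multicolumn{2}{c}{$L^*\asymp HB^2$}\\
&steps&minibatch&steps&minibatch\\
\midrule
Bound \eqref{eq:ws}&$n^{1/2}$&$n^{1/2}$&$n^{1/4}$&$n^{3/4}$\\
Corollary \ref{cor:linear}&$n^{1/3}$&$n^{2/3}$&$n^{1/6}$&$n^{5/6}$\\
\bottomrule
\end{tabular}
\end{center}

Up to logarithmic factors, the second row also holds for $\ell_1$-bounded predictors with $\ell_\infty$-bounded features, and for nuclear-norm-bounded predictors with features bounded in operator norm. For example, it holds in $\ell_1$ geometry with features uniform on $\{\pm1\}^d$, although $\E xx^\top=I$ has no spectral decay.

\section{Conclusion}

The $T^{-2}$ term of accelerated minibatch SGD can be replaced by one that reflects the total curvature of the problem. For linear prediction it decays as $T^{-3}$ in Euclidean space, and as $\widetilde O(T^{-3})$ in every norm with moderate $\kappa$.

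Our results concern steps and samples. We treat the centers in Algorithm \ref{alg:core} as exactly computable. They use only stored gradients and, in case (b), $\Sigma$, but they cost far more than an SGD update. The universal constants are large, the powers of $\kappa$ are not optimized, and we prove no lower bound for case (b). We leave open whether a second evaluation of a minibatch is necessary when $L^*$ is large, and whether the side information in case (b) can be removed.

\appendix

\section{Proof of Theorem \ref{thm:core}}\label{app:core}

We use two facts about log-concave distributions.
\begin{itemize}
\item[(F1)] If $\pi\propto\exp(-\frac12\nrm w_2^2-\psi(w))$ with $\psi$ convex, then $\log\E_\pi e^g\le\E_\pi g+M^2/2$ for every $M$-Lipschitz $g$. This follows by Herbst's argument from the logarithmic Sobolev inequality for $\pi$ \citep{bl}. In particular, $\pi$ has covariance at most $I$.
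\item[(F2)] A centered real log-concave $X$ with variance $s^2>0$ satisfies $\Prob(|X|>ts)\le e^{1-t}$ \citep{lv}. Integrating this tail and using $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}$ gives a universal $K\ge1$ with $\E|X|\ge s/K$ and $\E X^2e^{|X|/(2s)}\le Ks^2$.
\end{itemize}

\begin{lemma}\label{lem:weights}
Let $c_0=\min\{\frac1{50},\frac1{4K(4K+1)}\}$ and $0<\beta\le\frac12$. Let $\pi$ be as in (F1), with mean $\bar w$ and covariance $C$. Let $a,\xi,w'\in\R^d$ with $\nrm a_C\le c_0\beta$. Put $h(w)=\phi(\inner{a+\xi}{w-w'})$ and $m=\inner{a+\xi}{\bar w-w'}$. Then
\[
\log\E_\pi e^{-h}\le-m-\tfrac\beta2|m|-\nrm a_C^2+2\nrm\xi_2+4\nrm\xi_2^2.
\]
\end{lemma}
\begin{proof}
Let $X=\inner a{w-\bar w}$, $Y=\inner\xi{w-\bar w}$, $s=\nrm a_C$ and $U=\phi(m+X)-\phi(m)$. Since $\phi$ is $2$-Lipschitz, $|U|\le2|X|$ and $h\ge\phi(m)+U-2|Y|$. By Cauchy--Schwarz,
\[
\log\E e^{-h}\le-\phi(m)+\tfrac12\log\E e^{-2U}+\tfrac12\log\E e^{4|Y|}.
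\]
By (F1), the last term is at most $2\nrm\xi_2+4\nrm\xi_2^2$. This settles the case $s=0$. Otherwise $X$ is log-concave and $s\le1/8$. From $e^{-2U}\le1-2U+8X^2e^{4|X|}$ and (F2), the first two terms sum to at most
\[
-\E\phi(m+X)+4Ks^2=-m-\beta\E|m+X|+4Ks^2.
\]
Both $|m|$ and $\E|X|-|m|$ are lower bounds on $\E|m+X|$. Averaging them with weights $\frac34$ and $\frac14$ gives $\E|m+X|\ge|m|/2+s/(4K)$. Finally, $\beta s/(4K)\ge(4K+1)s^2$ by the choice of $c_0$.
\end{proof}

From now on we work in the units \eqref{eq:units}. Both rules give $\nrm{w_t}\le r$ and $\nrm{v_t}\le1$. For rule (b) this is immediate. For rule (a), $w_t=\nabla\Lambda_{t-1}(\eta_t)$ has norm at most $r$ by the optimality of $\eta_t$, and $\nrm{v_t}\le\beta^{-1}\nrm{a_t}_{V_{t-1}^{-1}}\le c_0$.

The point $\wmd_t-v_t/A$ is a convex combination of $\wag_{t-1}$ and $w_t-(1+1/A)v_t$. Since $A,r\ge1$, induction shows that all iterates have norm at most $3r$. This does not depend on the assumptions on $F$. Define
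\[
p_t=\theta_tG_t,\qquad\xi_t=p_t-a_t,\qquad m_t=\inner{p_t}{w_t-\wmd_t}.
\]

\begin{lemma}\label{lem:rules}
For each rule there are numbers $R_t\ge0$, determined by the first $t$ iterations, such that $R_0\le\beta^3N$ and, on every sample path,
\begin{equation}\label{eq:rule}
R_t-R_{t-1}-\inner{a_t}{v_t}+\frac{Q(v_t)}{2A}\le h_t(u)-m_t-\frac\beta2|m_t|-\nu|a_t|_t^2+3\beta^3+\frac{4\nrm{\xi_t}_*^2}{\beta^3}.
\end{equation}
\end{lemma}

\begin{proof}[Proof for rule (a)]
Let $R_t=R_t'+R_t''$, where
\begin{align*}
R_t'&=\min_\eta\{\Lambda_t(\eta)+r\nrm\eta\}+\tfrac12\nrm u^2+\tfrac12\log\det V_t+\sum_{s\le t}\Big(h_s(u)+\tfrac12\beta^3+\beta\nrm{\xi_s}\Big),\\
R_t''&=\big(\tau-\tr\Sigma(I-V_t^{-1})\big)/(\beta A).
\end{align*}
Then $R_0=\frac12\nrm u^2+\tau/(\beta^2N)\le\beta^3N$. The matrix $I-V_t^{-1}$ has rank at most $T$ and eigenvalues in $[0,1]$, so $R_t''\ge0$.

To show $R_t'\ge0$, let $\mu=\mathcal N(u,V_t^{-1})$. Changing measure to $\mu$ and applying Jensen's inequality gives
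\[
\Lambda_t(\eta)\ge\inner\eta u-\sum_{s\le t}\E_\mu h_s-\tfrac12\big(\nrm u^2+\log\det V_t-\tr(I-V_t^{-1})\big),
\]
where the last term is the relative entropy of $\mu$ with respect to $\mathcal N(0,I)$. Moreover,
\[
\E_\mu h_s\le h_s(u)+\beta\nrm{\xi_s}+\beta\nrm{a_s}_{V_t^{-1}}\le h_s(u)+\beta\nrm{\xi_s}+\tfrac12\beta^3+\tfrac1{2\beta}\nrm{a_s}_{V_t^{-1}}^2.
\]
The final terms sum over $s\le t$ to $\frac12\tr(I-V_t^{-1})$. Since $\inner\eta u+r\nrm\eta\ge0$, we obtain $R_t'\ge0$.

For the increment, put $\varrho=\inner{a_t}{v_t}=\beta^{-1}\nrm{a_t}_{V_{t-1}^{-1}}^2\le1$. The rank-one update formulas give
\[
\log\det V_t-\log\det V_{t-1}\le\varrho,\qquad V_{t-1}^{-1}-V_t^{-1}=\frac{\beta v_tv_t^\top}{1+\varrho}\succeq\frac\beta2v_tv_t^\top.
\]
Hence $R_t''-R_{t-1}''\le-Q(v_t)/(2A)$. Using $\eta_t$ in the minimum that defines $R_t'$, the left side of \eqref{eq:rule} is at most
\[
\log\E_{\pi_t}e^{-h_t}-\tfrac12\varrho+h_t(u)+\tfrac12\beta^3+\beta\nrm{\xi_t}.
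\]
Lemma \ref{lem:weights} applies because $|a_t|_t\le1$. Also $\nrm{a_t}_{C_t}^2+\varrho/2\ge\nu|a_t|_t^2$ because $\beta\le\frac12$. The remaining error terms are at most $\frac12\beta^3+3\nrm{\xi_t}+4\nrm{\xi_t}^2\le2\beta^3+2\beta^{-3}\nrm{\xi_t}^2$.
\end{proof}

\begin{proof}[Proof for rule (b)]
Expectations in this proof are over the Gaussian perturbation only. Let
\[
R_t=\E\Psi_t(\zeta)+\frac\kappa2\nrm u^2+\sum_{s\le t}h_s(u).
\]
Taking $w=u$ in the definition of $\Psi_t$ shows that $R_t\ge0$. Since $\E\nrm\zeta_*^2=\sigma^2W(\Sigma)\le\tau/(\beta^2N)\le\beta^4N$, we have $R_0\le\frac1{2\kappa}\E\nrm\zeta_*^2+\frac\kappa2r^2\le\beta^3N$. Also $\lambda\le\tau/T\le\beta^6N$, so
\begin{equation}\label{eq:descent-b}
Q(v_t)/(2A)\le\beta^3,\qquad\inner{a_t}{v_t}=\nu|a_t|_t\ge\nu|a_t|_t^2.
\end{equation}

The set $\mathcal K$ is the intersection of two closed convex neighborhoods of the origin. Its support function is therefore the infimal convolution of theirs, and the infimum is attained. As $|a_t|_t\le1$, we can write $a_t=a'+\alpha$ with $\nrm{a'}_*\le\nu$ and $\alpha=\Sigma^{1/2}s$, where $\nrm s_2\le\nu/(\beta^2\sqrt N)=c_0^2/\sqrt N$. Then
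\[
p_t=\alpha+\xi',\qquad\nrm{\xi'}_*\le\nrm{\xi_t}_*+\nu,\qquad\nrm\alpha_*\le\sqrt\tau\nrm s_2\le\sqrt N.
\]

Write $\Psi=\Psi_{t-1}$, $w=\nabla\Psi(\zeta)$, $w'=\nabla\Psi(\zeta-4\alpha)$ and $U=\inner{p_t}{w-\wmd_t}$. Thus $\E U=m_t$. Let $k=1+\beta\operatorname{sign}U\in[0,2]$. Since $\phi(x)\ge kx$ for every real $x$,
\[
\Psi_t(\zeta)\le\Psi(\zeta-kp_t)+k\inner{p_t}{\wmd_t}\le\Psi(\zeta)-U-\beta|U|+D_\Psi(\zeta-2p_t,\zeta).
\]
The function $\Psi$ is convex and $1$-smooth, so
\[
D_\Psi(\zeta-2p_t,\zeta)\le\tfrac12D_\Psi(\zeta-4\alpha,\zeta)+\tfrac12D_\Psi(\zeta-4\xi',\zeta)\le2\inner\alpha{w-w'}+4\nrm{\xi'}_*^2.
\]
Strong convexity of the regularizer gives $\nrm{w-w'}^2\le4\inner\alpha{w-w'}$. Combining this with
\[
\inner\alpha{w-w'}\le\inner{p_t}{w-w'}+2\nrm{\xi'}_*^2+\tfrac18\nrm{w-w'}^2
\]
yields $\inner\alpha{w-w'}\le2\inner{p_t}{w-w'}+4\nrm{\xi'}_*^2$. Therefore
\begin{equation}\label{eq:perturb}
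\E\Psi_t(\zeta)-\E\Psi(\zeta)\le-m_t-\beta\E|U|+4\E\inner{p_t}{w-w'}+12\nrm{\xi'}_*^2.
\end{equation}

Write $\zeta=\sigma\Sigma^{1/2}\gamma$ with $\gamma$ standard Gaussian. Passing from $w$ to $w'$ shifts $\gamma$ by a vector of length $\varsigma=4\nrm s_2/\sigma\le4c_0^2\beta/\sqrt{\log(eN)}$. Hence $\E\inner{p_t}{w-w'}=\E[U(1-\mathcal L)]$, where $\mathcal L=e^{\varsigma Z-\varsigma^2/2}$ is the likelihood ratio and $Z$ is standard normal. Let $t_0=7\sqrt{\log(eN)}$. On the event $|Z|\le t_0$ we have $|1-\mathcal L|\le\beta/8$. On its complement,
\[
\E\big[|1-\mathcal L|\,\mathbf 1_{|Z|>t_0}\big]\le\Prob(|Z|>t_0)+\Prob(|Z+\varsigma|>t_0)\le4e^{-t_0^2/8}\le N^{-6}/100.
\]
We always have $|U|\le4r\nrm{p_t}_*\le4N(1+\nrm{\xi'}_*)$, and $1/N\le\beta^3$. It follows that
\[
4\E\inner{p_t}{w-w'}\le\tfrac\beta2\E|U|+\beta^3(1+\nrm{\xi'}_*).
\]
Insert this in \eqref{eq:perturb}, and use $\E|U|\ge|m_t|$ and \eqref{eq:descent-b}. This proves \eqref{eq:rule}, because the error terms total at most
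\[
\beta^3+\beta^3(1+\nu+\nrm{\xi_t}_*)+24\nu^2+24\nrm{\xi_t}_*^2\le3\beta^3+4\beta^{-3}\nrm{\xi_t}_*^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Let $P_t=AF(\wag_t)+R_t\ge0$. Then $P_0\le2\beta^3N$. Fix $t$, and put
\[
g=\nabla F(\wmd_t),\quad\gamma_t=\inner g{\wmd_t-u},\quad\bar m=\theta_t\inner g{w_t-\wmd_t},\quad\bar\xi=\theta_tg-a_t.
\]
Since $w_t-\wmd_t=A(\wmd_t-\wag_{t-1})$, convexity gives
\begin{equation}\label{eq:couple}
\theta_tA\big(F(\wmd_t)-F(\wag_{t-1})\big)\le\bar m.
\end{equation}
Convexity, the curvature bound and $\theta_t\le1$ then give
\[
AF(\wag_t)\le AF(\wag_{t-1})+\bar m-\theta_t\inner g{v_t}+\frac{Q(v_t)}{2A}.
\]
We have $-\theta_t\inner g{v_t}\le-\inner{a_t}{v_t}+\nrm{\bar\xi}_*$. Adding \eqref{eq:rule},
\begin{equation}\label{eq:increment}
P_t-P_{t-1}\le\Big[\bar m-m_t-\tfrac\beta2|m_t|\Big]+\Big[h_t(u)-\nu|a_t|_t^2\Big]+\Big[\nrm{\bar\xi}_*+4\beta^{-3}\nrm{\xi_t}_*^2\Big]+3\beta^3.
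\end{equation}
We bound the expectation $\E_t$ of each bracket given the first $t-1$ iterations. Given also $G_t'$, the means of $m_t$ and $\xi_t$ are $\bar m$ and $\bar\xi$.

\emph{First bracket.} By \eqref{eq:couple} and $\theta_tA\ge1$, we have $|\bar m|\ge F(\wmd_t)-F(\wag_{t-1})$. By Jensen's inequality, the bracket has expectation at most $-\frac\beta2(F(\wmd_t)-F(\wag_{t-1}))$.

\emph{Second bracket.} We have $\phi(x)=(1-\beta)x+2\beta\max\{x,0\}$. If $G_t=\nabla f(\wmd_t;S)$, then $\max\{\inner{G_t}{u-\wmd_t},0\}\le f(u;S)$ by convexity and non-negativity. Hence
\[
\E_t[h_t(u)\mid G_t']\le-(1-\beta)\theta_t\gamma_t+2\beta\nu.
\]
Either $\theta_t=1$ or $|a_t|_t=1$. In both cases, and for either sign of $\gamma_t$,
\[
(1-\beta)\theta_t\gamma_t+\nu|a_t|_t^2\ge(1-\beta)\min\{\gamma_t,\nu\}.
\]
So the bracket has expectation at most $-(1-\beta)\min\{\gamma_t,\nu\}+\beta^3$.

\emph{Third bracket.} Write $\xi_t=\theta_t(G_t-g)-\theta_t'(G_t'-g)+(\theta_t-\theta_t')g$. Here $0\le\theta_t-\theta_t'\le1/A$. Also $\nrm g_*^2\le2\tau F(\wmd_t)$, since $F$ is non-negative and $\tau$-smooth. Thus
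\[
\E_t\nrm{\xi_t}_*^2\le6(\rho+\tau/A^2)F(\wmd_t)\le12c_0^2\beta^4F(\wmd_t).
\]
Since $\E_t\nrm{\bar\xi}_*\le\E_t\nrm{\xi_t}_*\le\beta^3+\beta^{-3}\E_t\nrm{\xi_t}_*^2$ and $60c_0^2\le\frac12$, the bracket has expectation at most $\beta^3+\frac\beta2F(\wmd_t)$.

The terms in $F(\wmd_t)$ cancel, and $\frac\beta2F(\wag_{t-1})\le P_{t-1}/(2N)$. So \eqref{eq:increment} gives
\[
\E_tP_t\le\Big(1+\frac1{2N}\Big)P_{t-1}-(1-\beta)\min\{\gamma_t,\nu\}+5\beta^3.
\]
The $\gamma_t$ are bounded because the iterates are, so all expectations are finite. Multiply by $\omega_t=(1+\frac1{2N})^{-t}\ge\frac12$, take expectations and sum over $t$. As $P_N\ge0$,
\[
(1-\beta)\frac{\sum_t\omega_t\E\min\{\gamma_t,\nu\}}{\sum_t\omega_t}\le\frac{2P_0}N+5\beta^3\le9\beta^3.
\]
The output therefore satisfies the claimed bound with $18\beta^3=18c_0^{-2}\beta\nu$ on the right. Both sides scale by the same factor when we undo the normalization.
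\end{proof}

\section{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{app:main}

We will use that $\cost(\Delta)\ge\kappa/2$ for $\Delta\le2\tau_0B^2$, and that $\cost(2^j\Delta)\le2^{-j/3}\cost(\Delta)$ for $j\ge0$. Write $\err(w)=L(w)-L^*\le\Gamma(w)$.

\begin{proof}[Proof of Lemma \ref{lem:halve}]
Let $q$ be the average of $N$ minibatch gradients at $\tilde w$. Run Algorithm \ref{alg:core} on \eqref{eq:surrogate} from $\tilde w$, using new samples, with
\[
\beta=\delta^2,\qquad\nu=2\Delta/\delta,\qquad\text{and, in case (b), the matrix }\ \Sigma'=\Sigma+(\delta/\Delta)qq^\top.
\]
This takes $5N$ steps. We have $N\ge\kappa/\beta^3$, so the iterates stay in the ball of radius $3B$.

Now assume $\Gamma(\tilde w)\le\Delta$, and let $\varepsilon=q-\nabla L(\tilde w)$. By \eqref{eq:moment}, \eqref{eq:average} and Markov's inequality,
\[
\Prob(4B\nrm\varepsilon_*>\delta\Delta)\le256\,\cost(\Delta)/(N\delta^2)\le\delta.
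\]
Condition on a value of $q$ with $4B\nrm\varepsilon_*\le\delta\Delta$. We check the hypotheses of Theorem \ref{thm:core} for $u=w^*$. Let $\chi(w)=\inner q{w-\tilde w}$, so that $|\chi(w^*)|\le\Gamma(\tilde w)+\delta\Delta\le2\Delta$.

\emph{Values.} We have $F(\tilde w)=\Delta/(2\delta)\le\nu$. Since $D_L(w^*,\tilde w)\le\Gamma(\tilde w)$, we also have $F(w^*)\le\Delta+\frac\Delta{2\delta}(1+2\delta)^2\le\nu$.

\emph{Variance.} The random part of $\nabla f(w;S)$ is $\nabla\ell_S(w)-\nabla\ell_S(\tilde w)$. By \eqref{eq:average}, its variance is at most $\frac{4\kappa}b\cdot2HD_L(w,\tilde w)$. So we may take $\rho=8\kappa H/b$.

\emph{Curvature.} The function $F$ satisfies the curvature bound with $\Sigma'$ and $\lambda$. Since $\nrm{\nabla L(\tilde w)}_*^2\le2\tau_0\Delta$,
\[
\frac\delta\Delta\nrm q_*^2\le4\delta\tau_0+\frac{\delta^3\Delta}{8B^2}\le2\tau_0.
\]
In case (a), the sum of the $T$ largest eigenvalues grows by at most $2\tau$. In case (b), $W(\Sigma')\le2W(\Sigma)+4\tau_0$. In both cases $F$ has budget $6\tau$.

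\emph{Length.} By the choice of $N$,
\[
\kappa B^2\Big(\frac{6\tau}{N^3}+\frac\rho N\Big)\le\frac{14\,\cost(\Delta)}N\Delta\le2\delta^{13}\Delta=\beta^7\nu.
\]

So Theorem \ref{thm:core} applies. For $\nrm w\le3B$,
\[
\inner{\nabla F(w)}{w-w^*}=\Gamma(w)+\inner\varepsilon{w-w^*}+\frac\delta\Delta\chi(w)\big(\chi(w)-\chi(w^*)\big)\ge\Gamma(w)-2\delta\Delta,
\]
where we used $x(x-y)\ge-y^2/4$. Thus $\E\min\{\Gamma(\hat w),\nu\}\le c\beta\nu+2\delta\Delta=O(\delta\Delta)$. Since $\Gamma\ge0$ and $\nu>\Delta/2$, Markov's inequality gives the claim.

If $\ell\ge0$ and $L^*\le\Delta$, use $f(\cdot;S)=\ell_S$ and the matrix $\Sigma$ instead. Then $F=L$ is at most $2\Delta\le\nu$ at $\tilde w$ and at $w^*$. The same $\rho$ is valid because $\nrm{\nabla\ell}_*^2\le2H\ell$. Theorem \ref{thm:core} now bounds $\E\min\{\Gamma(\hat w),\nu\}$ directly, and no minibatch is reused.
\end{proof}

In the next two lemmas $0<\epsilon<\tau_0B^2$, and the stated number of steps is assumed to be at most $T$.

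\begin{lemma}\label{lem:chain}
In $O(\cost(\epsilon))$ steps one can find $w'$ with $\nrm{w'}\le3B$ and $\Prob(\err(w')>\epsilon)\le1/20$.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2(\tau_0B^2/\epsilon)\rceil$. Then $\Gamma(0)\le Q(w^*)\le2^J\epsilon\le2\tau_0B^2$. Starting from $0$, apply Lemma \ref{lem:halve} for $j=J,\dots,1$ with $\Delta=2^j\epsilon$ and $\delta=\delta_0/j^2$. For a small universal $\delta_0$, the failure probabilities sum to at most $1/20$. The number of steps is $O(\sum_{j\ge1}j^{26}2^{-j/3})\,\cost(\epsilon)=O(\cost(\epsilon))$.
\end{proof}

\begin{lemma}\label{lem:merge}
Given $w$ with $\nrm w\le3B$, in $O(\cost(\epsilon))$ steps one can find $w^+$ with $\nrm{w^+}\le3B$ and $\E\err(w^+)\le\frac14\err(w)+3\epsilon$.
\end{lemma}
\begin{proof}
Take $w'$ from Lemma \ref{lem:chain} and condition on it. Let $\bar w=\frac18w+\frac78w'$ and $s=\inner{\nabla L(\bar w)}{w'-w}$. Estimate $s$ by $\hat s$, using the average of $\lceil576\,\cost(\epsilon)\rceil$ fresh minibatch gradients at $\bar w$. By \eqref{eq:moment} and \eqref{eq:average},
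\[
\E(\hat s-s)^2\le\epsilon\big(\epsilon+\err(\bar w)\big).
\]
Return $w^+=\bar w$ if $\hat s\le16\epsilon$, and $w^+=w$ otherwise. By convexity,
\[
\err(\bar w)\le\err(w)+\tfrac78s,\qquad s\le8\big(\err(w')-\err(\bar w)\big).
\]

First consider an arbitrary $w'$. If $s\le32\epsilon$, then $\err(w^+)\le\err(w)+32\epsilon$. If $s>32\epsilon$, Chebyshev's inequality bounds the expected increase in error by
\[
s\,\Prob(\hat s\le16\epsilon)\le\frac{4\epsilon(\epsilon+\err(w)+s)}s\le\frac{\epsilon+\err(w)}8+4\epsilon.
\]
In both cases $\E\err(w^+)\le2\err(w)+32\epsilon$.

Now suppose $\err(w')\le\epsilon$. Then $16\epsilon-s\ge8(\epsilon+\err(\bar w))$, so $\Prob(\hat s>16\epsilon)\le1/64$. Since $\err(\bar w)\le\frac18\err(w)+\epsilon$, we get $\E\err(w^+)\le\frac9{64}\err(w)+\epsilon$. Averaging over $w'$,
\[
\E\err(w^+)\le\tfrac9{64}\err(w)+\epsilon+\tfrac1{20}\big(2\err(w)+32\epsilon\big)\le\tfrac14\err(w)+3\epsilon.\qedhere
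\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\epsilon>0$. If $\epsilon\ge\tau_0B^2$, return $0$, whose error is at most $\epsilon$. Otherwise let $J=\lceil\log_2(\tau_0B^2/\epsilon)\rceil$. Starting from $0$, apply Lemma \ref{lem:merge} with accuracy $2^j\epsilon$ for $j=J-1,\dots,0$. The initial error is at most $2^J\epsilon$. By induction, the expected error after stage $j$ is at most $6\cdot2^j\epsilon$.

The final expected error is thus at most $6\epsilon$. The costs form a geometric series, so the number of steps is at most $K'\cost(\epsilon)$ for a universal $K'$. Choose $\epsilon$ so that $K'\cost(\epsilon)=T$. Every subroutine then has length at most $T$, as required. One of the three terms of $\cost(\epsilon)$ is at least $T/(3K')$, which gives the stated bound.

For the variant, take $\sigma_*^2=2HL^*$ and replace $\epsilon$ by $\max\{\epsilon,L^*\}$. Every call to Lemma \ref{lem:halve} then has $\Delta\ge L^*$, so no minibatch is reused. The bound follows from $\sqrt{\kappa HB^2L^*/(bT)}\le L^*+\kappa HB^2/(bT)$.
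\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Assumptions \ref{as:loss} and \ref{as:min} hold with $\sigma_*^2=2HL^*$, and $D_L(w+v,w)\le\frac12\E\inner vx^2$. In the Euclidean case $\tr\E xx^\top\le H$, so case (a) holds with $\tau=H$.

For a general norm, form $\hat\Sigma=\frac1T\sum_{i\le T}x_ix_i^\top$ from the unlabeled examples. With independent standard normal $Z_i$, we have $W(\hat\Sigma)=\E_Z\nrm{T^{-1/2}\sum_iZ_ix_i}_*^2\le\kappa H$. In the same way, the class $\{x\mapsto\inner vx:\nrm v\le1\}$ has worst-case Rademacher complexity $\mathcal R_T\le\sqrt{\kappa H/T}$.

We use the following consequence of \citet[Theorem 1]{sst}. For a non-negative $2$-smooth scalar loss bounded by $H$, with probability $1-\delta$ every predictor has risk at most twice its empirical risk plus $O(\mathcal R_T^2\log^3(eT)+H\log(1/\delta)/T)$. Apply this to the loss $\inner vx^2$ with $\delta=(eT)^{-3}$. By homogeneity,
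\[
\E\inner vx^2\le2\nrm v_{\hat\Sigma}^2+\frac{c\kappa H\log^3(eT)}T\nrm v^2\qquad\text{for all }v.
\]
On this event, case (b) holds with $\Sigma=2\hat\Sigma$ and $\tau=O(\kappa H\log^3(eT))$. Off this event the output still has norm at most $3B$, so its error is at most $8HB^2$. This adds $O(HB^2/T^3)$ to the expectation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
Use the $\ell_p$ norm with $p=1+1/\log d$. Since $\nrm\cdot_2\le\nrm\cdot_p\le\nrm\cdot_1$, both assumptions hold, with $\sigma_*^2=2HL^*$ and $\kappa=O(\log d)$. The dual norm is at most $e\nrm\cdot_\infty$, so $W(HI)=O(H\log d)$. Apply case (b) with $\Sigma=HI$ and $\lambda=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It suffices to give a separate instance for each term.

\paragraph{The statistical terms.} \citet[Theorem 4]{ws} show that every learning rule using $n$ samples has error $\Omega(HB^2/n+\sqrt{HB^2\bar L/n})$ on some least squares problem with $\nrm x^2\le H$, $\nrm{w^*}\le B$ and $L^*\le\bar L$. These are linear prediction problems, so they have budget $H\le\tau$. Take $n=bT$.

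\paragraph{The first term.} We use a randomly rotated chain with flat regions, following the technique of \citet{ws16}. Let $k=T+1$ and $\alpha=B/\sqrt k$. Let $u_1,\dots,u_k$ be uniformly random orthonormal vectors in $\R^d$. Take $\varphi(s,y)=\frac12\max\{y-s,0\}^2$, and let $\mathcal D$ be uniform on the $k$ examples
\[
(x_1,y_1)=\sqrt{H/2}\,(u_1,\alpha),\qquad(x_j,y_j)=\sqrt{H/2}\,\Big(u_j-u_{j-1},-\frac\alpha{2k}\Big)\quad(2\le j\le k).
\]
Then $\nrm{x_j}^2\le H$. The point $w^*=\alpha\sum_ju_j$ has norm $B$ and zero loss.

Run the algorithm against a modified oracle that, at step $t$, replaces the gradients of examples $j>t$ by zero. Let $w_1,\dots,w_T$ be the queries and let $w_k$ be the output. Given the random seed and the sampled indices, $w_t$ is a function of $u_1,\dots,u_{t-1}$. Hence $\E\inner{u_j}{w_t}^2\le R^2/(d-k)$ for $j\ge t$. For large enough $d$, Markov's inequality and a union bound show that, with probability at least $\frac12$,
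\[
|\inner{u_j}{w_t}|<\frac\alpha{4k}\qquad\text{for all }1\le t\le j\le k.
\]
On this event the examples $j>t$ have zero gradient at $w_t$, so the modified run and the true run coincide. The residuals at the output then satisfy
\[
\sum_{j=1}^k\big(y_j-\inner{w_k}{x_j}\big)=\sqrt{H/2}\,\Big(\alpha-\frac{(k-1)\alpha}{2k}-\inner{u_k}{w_k}\Big)\ge\sqrt{H/2}\;\frac\alpha2.
\]
By Cauchy--Schwarz applied to their positive parts, $L(w_k)\ge H\alpha^2/(16k^2)=HB^2/(16k^3)$. Some fixed choice of $u_1,\dots,u_k$ therefore gives expected error at least $HB^2/(32(T+1)^3)$.

For a general $\tau\in[H,HT]$, build the same objective with $\tau/2$ in place of $H$, and let every sample loss equal $L$. Its curvature matrix $\frac1k\sum_jx_jx_j^\top$ has trace at most $\tau/2$ and largest eigenvalue at most $\tau/k\le H$. So Assumption \ref{as:loss} holds and $L$ has budget $\tau$. The same argument gives expected error at least $\tau B^2/(64(T+1)^3)$. \qed

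\end{document}
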